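\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,hypertexnames=false]{hyperref}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bigram Collapse in Causal Attention:\\
Sharp Thresholds for Length Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long contexts dilute attention. The usual remedies are a bias that decays with distance and
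a gain on the scores that grows with length. We determine which combinations let a
Transformer keep a low next-token loss. Let $Z_n$ be the total weight of the distance prior
over $n$ positions, and let $\beta_n$ be the gain. If $Z_n$ is polynomially bounded in
$\beta_n$, fixed models can approach the entropy rate of any given stationary source.
Otherwise no fixed model, of any depth, keeps an advantage over the bigram predictor on a
source with trivial tail. This collapse affects RoPE, log-$n$ softmax, YaRN and causal
optimal-transport attention. Without a distance bias we also find the exact exponent: in
head dimension $d\ge2$ the critical gain is $n^{2/(d+1)}$, whatever the depth. On a Markov
source with positive transitions, $N$ heads with gain $B$ save at most $NB^{(d+1)/2}$ nats
over the bigram in the entire context, up to logarithmic factors, and this is tight. The
proof simulates the network by a small reversible machine, which cannot follow recent tokens
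because it cannot erase old ones.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A causal Transformer predicts each token from weighted averages over earlier positions. When
the scores are bounded and nothing favors nearby keys, the weight on every fixed recent
window vanishes as the context grows~\citep{hahn,velickovic}. Two remedies are common. One
adds a bias that decays with distance, as in ALiBi and KERPLE~\citep{alibi,kerple}. The other
multiplies the scores by a \emph{gain} that grows with the length, as in log-$n$ softmax and
YaRN~\citep{chiang,nakanishi,yarn}.

\citet{lian} analyzes the first remedy. That paper proves that causal optimal-transport (OT)
attention dilutes under bounded scores, and it sorts positional encodings by whether they
dilute. For a relative bias the dividing line is summability of the prior. Its experiments
tie this classification to long-context loss, but its theorems concern attention mass, and it
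lists the lack of a loss guarantee among its limitations. The theorems also leave out the
second remedy, although log-$n$ softmax fails to extrapolate in the same experiments.

A theory of the loss meets two difficulties. First, the bound $e^{2B}/t$ on an attention
weight is empty once the scores reach size $B\approx\log t$, and a head with such scores can
indeed select a single key. Second, small attention mass need not mean small influence. Each
layer can multiply a weak signal by the gain, so a deep network might recover a token that no
single head isolates.

We resolve both difficulties and compute the best loss that a fixed model can sustain as the
context grows. Only two values occur. One is the entropy rate $h_\infty$ of the source, which
no predictor beats. The other is the \emph{bigram entropy} $h_1$, the best loss available
from the current token alone. A network attains $h_1$ without any attention, and we call this
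outcome \emph{collapse}.

\paragraph{Contributions.}
\begin{enumerate}
  \item \textbf{A dichotomy for the loss.} For every nonincreasing prior with partial sums
  $Z_n$ and every nondecreasing gain $\beta_n$, the limiting loss is $h_\infty$ if
  $Z_n\le\beta_n^{O(1)}$ and $h_1$ otherwise (Theorem~\ref{thm:dichotomy}). For bounded gain
  this turns summability into a necessary and sufficient condition for low loss.
  \item \textbf{Collapse of common schemes.} RoPE, log-distance biases with exponent below
  one, and the causal OT operator collapse under every gain $n^{o(1)}$
  (Table~\ref{tab:schemes}, Theorem~\ref{thm:ot}). Neither log-$n$ softmax nor YaRN
  prevents this.
  \item \textbf{The critical gain at every depth.} Without a distance bias, $N$ heads of
  dimension $d$ and gain $B$ can beat the bigram up to length $NB^{(d+1)/2}$ and no further,
  apart from logarithmic factors (Theorems~\ref{thm:budget} and~\ref{thm:attain}). The upper
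  bound holds for all absolute and rotary encodings, and one layer attains it. Hence the
  critical gain is $n^{2/(d+1)}$ (Corollary~\ref{cor:critical}), and amplification through
  depth does not lower the exponent.
\end{enumerate}

\paragraph{Scope.}
The lower bounds on the loss hold for all weights, and therefore for every training method.
The matching constructions show that good weights exist. The dichotomy assumes a source with
trivial tail. The exact exponent assumes a stronger mixing condition, which Markov and hidden
Markov sources with positive transitions satisfy.

\section{Background: attention with a distance prior and a growing gain}
\label{sec:background}

\paragraph{Attention.}
A head receives queries $q_t$ and keys $k_j$ in the unit ball of $\R^d$, and values $v_j$ in
the unit ball of $\R^m$. It returns
\begin{equation}
  o_t=\sum_{j\le t}P_{tj}v_j,\qquad
  P_{tj}=\frac{w(t-j)\,e^{g_t\ip{q_t}{k_j}}}{\sum_{i\le t}w(t-i)\,e^{g_t\ip{q_t}{k_i}}}.
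  \label{eq:head}
\end{equation}
The gain $g_t\ge0$ does not depend on the input and carries the scale of the scores. The
\emph{prior} $w$ is positive and nonincreasing, with $w(0)=1$, and $\log w$ is the additive
distance bias. We write $Z_n=\sum_{r<n}w(r)$. ALiBi has an exponential prior, a log-distance
bias has $w(r)=(1+r)^{-c}$, and a head without a bias has $w\equiv1$. The gain multiplies
the dot product only.

\paragraph{Models.}
A model reads tokens $x_1,\dots,x_n$ from a finite alphabet $\Sigma$. It has $D$ layers and
$N$ heads in total. The initial state $z^0_t$ is any vector-valued function of $x_t$ and $t$.
In layer $l$, each head computes $q_t,k_t,v_t$ from $z_t^{l-1}$. The next state $z_t^l$ is
computed from $z_t^{l-1}$ and the outputs $o_t$ of these heads. The prediction $p_t$ of token
$t+1$ is the softmax of logits computed from $z_t^D$. Each of these maps is
$\Lambda$-Lipschitz in the Euclidean norm, where $\Lambda\ge2$, and may depend arbitrarily on
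$t$. Throughout, $B\ge1$ denotes an upper bound on the gains at positions $t\le n$.

This class contains pre-norm Transformers whose LayerNorm has a positive stabilizing
constant. The dependence on $t$ covers absolute encodings and RoPE~\citep{rope}. We call a
model \emph{rotary}, with frequencies $\omega\in[0,2\pi)^{d/2}$, if its maps do not depend on
$t$ except that $q_t$ and $k_t$ are rotated by the angle $\omega_it$ in the $i$-th coordinate
plane.

\paragraph{Fixed models.}
A \emph{gain schedule} is a nondecreasing sequence $\beta_n\ge2$. A \emph{fixed model} has
$D,N,d,m,\Lambda$ independent of $n$, and gains at most $\Lambda\beta_n$ at length $n$. Its
maps may still change with $n$, which covers the frequency rescaling of YaRN. Ordinary
softmax has bounded $\beta_n$, log-$n$ softmax has $\beta_n\asymp\log n$, and YaRN has
$\beta_n\asymp\log^2n$. The fixed models that we construct use the same maps for all $n$.

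\paragraph{Sources and loss.}
A source is a stationary process $X=(X_t)_{t\in\mathbb Z}$ on $\Sigma$. Put
$h_\nu=H(X_1\mid X_{1-\nu},\dots,X_0)$, in nats. This sequence decreases to the entropy rate
$h_\infty$. The source has \emph{trivial tail} if every event in
$\bigcap_R\sigma(X_{\le-R})$ has probability zero or one. Irreducible aperiodic finite Markov
chains, and functions of them, have this property. The loss at length $n$ and the
\emph{limiting loss} of the pair $(w,\beta)$ are
\[
  \Loss_n=\frac1n\sum_{t=1}^n\E\bigl[-\log p_t(X_{t+1})\bigr],\qquad
  \Loss^*=\inf_{\text{fixed models}}\ \limsup_{n\to\infty}\Loss_n .
\]
We use repeatedly that a prediction computed from a random variable $Y$ has expected loss at
least $H(X_{t+1}\mid Y)$. In particular $\Loss^*\ge h_\infty$. Models that ignore their heads
give $\Loss^*\le h_1$.

\paragraph{Stability.}
The lower bounds replace each head by a simpler procedure. The next lemma controls the error.
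\begin{lemma}
\label{lem:stable}
Let $\Gamma=(10\Lambda^2NB)^D$.
\begin{enumerate}
  \item[(i)] If the query, keys and values in~\eqref{eq:head} move by at most $\delta$ inside
  their unit balls, then $o_t$ moves by at most $9B\delta$. The same holds when the head is
  restricted to a nonempty subset of its keys.
  \item[(ii)] Recompute some of the states layer by layer. Replace each head by a procedure
  whose output is within $9B\delta+\eta$ of the true output whenever its inputs are within
  $\delta$ of the true inputs. Then every $\log p_t(x)$ changes by at most $\Gamma\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The scores move by at most $2B\delta$, so each weight changes by a factor between
$e^{-4B\delta}$ and $e^{4B\delta}$. The row moves by at most $8B\delta$ in $\ell_1$, and the
values add $\delta$. (ii) The largest state error in layer $l$ satisfies $e_0=0$ and
$e_l\le10\Lambda^2NB\,e_{l-1}+\Lambda N\eta$. Log-probabilities move by at most
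$2\Lambda e_D\le\Gamma\eta$.
\end{proof}

\section{The limiting loss of a positional scheme}
\label{sec:limit}

We first prove dilution with a polynomial dependence on the scores
(Section~\ref{sec:dilution}). We then convert it into a bound on the loss and match that
bound by a construction (Section~\ref{sec:dichotomy}). The OT operator needs a separate
argument (Section~\ref{sec:ot}). Appendix~\ref{app:limit} contains the proofs.

\subsection{Dilution under growing scores}
\label{sec:dilution}

A large gain lets one query select one recent key. It does not let most queries do so,
because most keys are nearly equal to many earlier keys.
\begin{restatable}{lemma}{dilution}
\label{lem:dilution}
For all queries and keys, and all integers $n,R\ge1$, the head~\eqref{eq:head} satisfies
\[
  \frac1n\sum_{t=1}^n\ \sum_{t-R<j\le t}P_{tj}\ \le\ 22\,R\,(5B)^d\,\frac{\log(eZ_n)}{Z_n}.
\]
\end{restatable}
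Averaging over the rows has replaced the usual factor $e^{2B}$ by a power of $B$. When the
recent window has little mass, the model can be recomputed without it. The result is a
predictor that sees only the current token and the remote past.
\begin{restatable}[Loss under dilution]{theorem}{collapse}
\label{thm:collapse}
For every source, every model and all $n,R\ge1$,
\[
  \Loss_n\ \ge\ H(X_1\mid X_0,X_{\le-R})-C\,R\,B^{d+D}\,\frac{\log(eZ_n)}{Z_n},
\]
where $C$ depends only on $D,N,d,\Lambda$ and $|\Sigma|$.
\end{restatable}

\subsection{The dichotomy}
\label{sec:dichotomy}

The error term tends to zero when $Z_n$ outgrows every power of the gain. This condition is
exact.
\begin{restatable}[Entropy rate or bigram]{theorem}{dichotomy}
\label{thm:dichotomy}
Let $w$ be a prior and $\beta$ a gain schedule.
\begin{enumerate}
  \item[(i)] If $Z_n=O(\beta_n^a)$ for some $a>0$, then $\Loss^*=h_\infty$ for every source.
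  One-layer rotary models suffice, for every even $d>4a$ and almost every $\omega$.
  \item[(ii)] Otherwise $\Loss^*=h_1$ for every source with trivial tail.
\end{enumerate}
\end{restatable}

Table~\ref{tab:schemes} applies the theorem. Among log-distance biases, $c=1$ is the only
exponent at which a logarithmic gain changes the outcome. There log-$n$ softmax succeeds with
three rotary frequencies.

\begin{table}[ht]
\centering
\caption{The limiting loss on a source with trivial tail. An entry $h_1$ holds for all
absolute and rotary encodings. An entry $h_\infty$ is approached by adding the bias to RoPE
in a sufficiently large head dimension.}
\label{tab:schemes}
\small
\begin{tabular}{llccc}
\toprule
Distance bias & Order of $Z_n$ & Bounded gain & $\log n$ or $\log^2n$ & $n^\alpha$, $\alpha>0$\\
\midrule
none (softmax or causal OT) & $n$ & $h_1$ & $h_1$ & $h_\infty$\\
$-c\log(1+r)$, $0<c<1$ & $n^{1-c}$ & $h_1$ & $h_1$ & $h_\infty$\\
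$-\log(1+r)$ & $\log n$ & $h_1$ & $h_\infty$ & $h_\infty$\\
$-c\log(1+r)$, $c>1$; ALiBi & $1$ & $h_\infty$ & $h_\infty$ & $h_\infty$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
With a summable prior, \emph{every} rotary model with constant gains keeps its loss, by the
window approximation of~\citet{qin}. Given a training length $L$, restrict all heads to
distances at most $W=\lfloor(L-1)/D\rfloor$. This removes mass at most
$e^{2B}\sum_{r>W}w(r)$ from each row. At all positions $t\ge L$ the restricted model is the
same function of the last $L$ tokens. By Lemma~\ref{lem:stable}, the expected losses of the
original model at any two such positions differ by at most $4\Gamma e^{2B}\sum_{r>W}w(r)$.
\end{remark}

\subsection{The causal OT operator}
\label{sec:ot}

Fix $\rho\in(0,1)$, and put $\gamma=\rho/(1-\rho)$ and $K_{tj}=e^{g_t\ip{q_t}{k_j}}$. The
operator of~\citet{lian} replaces the weights in~\eqref{eq:head} by the solution of
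\begin{equation}
  P_{tj}=\lambda_tK_{tj}M_{tj}^{-\gamma},\qquad M_{tj}=\sum_{i=j}^tP_{ij},\qquad
  \sum_{j\le t}P_{tj}=1 .
  \label{eq:ot}
\end{equation}
Dilution alone does not bound its loss. Recent queries alter the masses $M_{tj}$ of distant
keys, so recent tokens can influence a row that does not attend to them. We show that this
influence is also small on average.
\begin{restatable}[Collapse of causal OT attention]{theorem}{otcollapse}
\label{thm:ot}
For every source, every model with heads~\eqref{eq:ot} and all $n,R\ge1$,
\[
  \Loss_n\ \ge\ H(X_1\mid X_0,X_{\le-R})-C\,R\,B^{d+D+1}\,n^{-\sigma},
\]
where $\sigma>0$ depends only on $\rho$, and $C$ only on $\rho,D,N,d,\Lambda$ and $|\Sigma|$.
Both parts of Theorem~\ref{thm:dichotomy} hold for these models with $Z_n=n$.
\end{restatable}

\section{The critical gain without a distance bias}
\label{sec:critical}

We return to softmax and take $w\equiv1$ throughout this section.
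Theorem~\ref{thm:collapse} then gives collapse for gains $n^\alpha$ with $\alpha<1/(d+D)$.
This leaves open whether depth can make up for a small gain. A perturbation argument cannot
settle the question, because its error grows by a factor $B$ in every layer. We use instead
that attention without decay only adds to its memory. Appendix~\ref{app:critical} contains
the proofs.

\subsection{Reversible predictors}

A \emph{reversible predictor of size $G$} has a fixed initial state $S_0$ and updates
$S_t=\Phi_t(S_{t-1},x_t)$ for $t\le n$. At most $e^G$ states are reachable at each time, and
each map $\Phi_t(\cdot,x)$ is injective on the states reachable at time $t-1$. Its prediction
of token $t+1$ is any function of $t$, $S_{t-1}$ and $x_t$.

Write $\mu(u)$ for the probability of a word $u$. The source is \emph{quasi-Bernoulli}, with
constant $\theta\in(0,1)$, if
\[
  \theta\,\mu(u)\mu(v)\le\mu(uv)\le\theta^{-1}\mu(u)\mu(v)\qquad\text{for all words }u,v .
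\]
Markov sources of any finite order with positive transition probabilities satisfy this. So do
hidden Markov sources whose hidden transition matrix is positive.
\begin{restatable}{lemma}{reversible}
\label{lem:reversible}
For every quasi-Bernoulli source there are numbers $\delta_R\to0$ such that every reversible
predictor of size $G$ satisfies
\[
  n(h_1-\Loss_n)\le\theta^{-1}(2RG+n\delta_R)\qquad\text{for all }R\ge2 .
\]
If the source is Markov of order $\nu$, then $\delta_R=0$ for $R\ge\nu$.
\end{restatable}
The left side is the total number of nats saved over the bigram. An ordinary finite automaton
can save a constant at every step by overwriting its record of the last few tokens. A
reversible one pays for its savings with entropy that remains in its state.

\subsection{A reversible summary of one head}

The key--value cache is reversible, but it is as large as the context. Compressing it by
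evicting keys destroys reversibility. The following summary decides on arrival where a key
can matter, and never evicts.
\begin{restatable}{lemma}{summarylemma}
\label{lem:summary}
Let $n\ge2$, let $1/\eta\ge\max(2,B)$ be an integer, and put $\ell=d+\log(n/\eta)$. Consider
streams of $n$ pairs $(k_t,v_t)$ in the unit balls, with coordinates in $\eta\mathbb Z$.
There is a deterministic summary, updated once per pair, with these properties.
\begin{enumerate}
  \item[(i)] After step $t$ it determines
  $\sum_{j\le t}e^{\ip q{k_j}}v_j\big/\sum_{j\le t}e^{\ip q{k_j}}$ to within $6\eta$, for
  every $q$ with $|q|\le B$.
  \item[(ii)] Its value after step $t$, together with $t,k_t,v_t$, determines its value after
  step $t-1$.
  \item[(iii)] It takes at most $\exp\bigl(mB^{(d+1)/2}\ell^{Cd}\bigr)$ values, where $C$ is
  an absolute constant.
\end{enumerate}
\end{restatable}
The accuracy enters only through $\log(1/\eta)$. We can therefore take $\eta$ small enough to
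survive amplification by all later layers.

\subsection{The threshold}

The inputs of a layer depend only on the layers below it. As a result, the summaries of all
heads together form a reversible predictor.
\begin{restatable}[Total saving over the bigram]{theorem}{budget}
\label{thm:budget}
Let $w\equiv1$, and let the source be quasi-Bernoulli. For every model and all $n,R\ge2$,
\[
  n(h_1-\Loss_n)\le\frac1\theta\Bigl(R\,N m\,B^{(d+1)/2}
  \bigl(d+D\log(\Lambda NmBn)\bigr)^{Cd}+n\delta_R\Bigr),
\]
where $C$ is an absolute constant and $\delta_R$ is as in Lemma~\ref{lem:reversible}.
\end{restatable}

Consider a Markov source with positive transitions, so that the last term can be dropped. A
fixed RoPE model with log-$n$ softmax or YaRN then saves only $(\log n)^{O(1)}$ nats in a
context of $n$ tokens. The theorem also applies to models that grow with $n$. Suppose that
$B$, $D$ and $\log\Lambda$ are polylogarithmic in $n$ and that $d=o(\log n/\log\log n)$. A
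constant saving per token then requires $Nm\ge n^{1-o(1)}$, even on a trigram source.

The dependence on both $N$ and $B$ is optimal up to logarithms.
\begin{restatable}[One layer attains the bound]{theorem}{attain}
\label{thm:attain}
Let $w\equiv1$ and $d\ge2$. For every source and every $\eps>0$ there is a constant $C$ with
the following properties.
\begin{enumerate}
  \item[(i)] A single one-layer model with head dimension $d$ and gain
  $g_t=Ct^{2/(d+1)}\log^3(t+1)$ has $\limsup_n\Loss_n\le h_\infty+\eps$.
  \item[(ii)] If $N\ge C$ and $n\ge CN$, a one-layer model with at most $N$ heads of
  dimension $d$, with $m,\Lambda\le C$ and with gain $C(n/N)^{2/(d+1)}\log^3n$ has
  $\Loss_n\le h_\infty+\eps$.
\end{enumerate}
\end{restatable}

\begin{restatable}[Critical exponent]{corollary}{critical}
\label{cor:critical}
Let $w\equiv1$, $d\ge2$ and $\beta_n=2n^\alpha$ with $\alpha\ge0$. On every quasi-Bernoulli
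source, the limiting loss of fixed models with head dimension $d$, and arbitrary depth and
width, is
\[
  h_1\quad\text{if }\alpha<\frac2{d+1},\qquad\qquad
  h_\infty\quad\text{if }\alpha>\frac2{d+1}.
\]
\end{restatable}
The construction explains the exponent. At gain $B$, a sphere holds about $B^{(d-1)/2}$ keys
that a query can tell apart. When the sphere is full, a causal head can hide it by placing
the next keys on a sphere whose radius is larger by about $1/B$. The unit ball has room for
about $B$ such spheres.

\section{Related work}
\label{sec:related}

\paragraph{Dilution and loss.}
\citet{hahn} bounds the influence of one token by $O(1/n)$ under bounded scores and deduces
cross-entropy limits for two formal languages. Collapse with bounded gain and no distance
bias is implicit in that argument. \citet{velickovic} prove dispersion of softmax weights,
and \citet{lian} extends it to causal OT. \citet{qin} show that a summable bias permits a
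window approximation. These results assume bounded content scores. We allow arbitrary gain
schedules and give a criterion for the loss that is both necessary and sufficient.

\paragraph{Critical scaling and rotary encodings.}
\citet{critical} find a logarithmic critical gain in a tractable model of attention, and
\citet{hayase} relate the critical scale to score gaps. The closest result to
Corollary~\ref{cor:critical} is that of \citet{bruno}. For one query and random unit keys they
show that attention becomes selective at gain $n^{2/(d-1)}$, with extensions to RoPE and
weakly dependent keys. The scale $n^{2/(d+1)}$ occurs there in a different role, as a
crossover between drift and fluctuation. Our threshold is for the loss of a whole network,
whose keys are arbitrary and may be computed by earlier layers. Fixed-offset rotary heads
appear in \citet{barbero}; we make them accurate at all lengths at once. \citet{jerad} study
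the expressivity of RoPE at fixed precision, and \citet{wu} study failures of its scores at
long range.

\paragraph{Reversibility and attention summaries.}
\citet{nayak} bounds the size of quantum, and hence reversible, automata that remember the
last symbol, by showing that their entropy grows at each step. \citet{mackay} observe that
exactly reversible recurrent networks cannot forget. Lemma~\ref{lem:reversible} adapts this
idea to dependent sources by comparing the information that a state holds about the past and
the future, as in \citet{still}. Discarding low-scoring keys and expanding the exponential on
the rest is used by \citet{gupta}. Projection from a larger sphere is the device of
\citet{dudley} for approximating convex bodies. Space bounds for a single head are studied
in~\citep{liberty,streaming}. Lemma~\ref{lem:summary} adds reversibility and a count over the
whole history of the stream, with the sharp exponent.

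\paragraph{Length generalization bounds.}
\citet{izzo}, \citet{yang} and \citet{henry} ask how long the training inputs must be for
agreement between two models to extend to all lengths. Our question comes before theirs: we
ask whether the class contains a model that predicts well at all lengths.

\section{Discussion and conclusion}
\label{sec:discussion}

One comparison, between the mass of the distance prior and the powers of the gain, decides
whether a fixed Transformer can keep using its local context. A logarithmic gain suffices to
single out one unusual key, but it does not suffice to keep finding the previous token.
Without decay, the usable context has length about $NB^{(d+1)/2}$ under the best positional
encoding.

\paragraph{Theoretical limitations.}
The bounds are exponential in the head dimension. At the dimensions used in practice they
take effect only far beyond current context lengths, so they do not account for failures at
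two or four times the training length. Theorem~\ref{thm:attain} uses a designed absolute
encoding. For rotary models with generic frequencies we place the critical exponent between
$2/(d+1)$ and $4/d$, and its value is open. We do not find the exact exponent for decaying
priors or for OT. Content-dependent biases, sparse normalizers and discontinuous tokenwise
maps are outside the model.

\appendix
\section{Notation}

\begin{center}
\small
\begin{tabular}{lll}
\toprule
Symbol & Meaning & Defined in\\
\midrule
$w$, $Z_n$ & distance prior and its partial sum & Eq.~\eqref{eq:head}\\
$g_t$, $B$, $\beta_n$ & gain, a bound on it, and a gain schedule & Sec.~\ref{sec:background}\\
$d$, $m$ & dimensions of keys and values & Sec.~\ref{sec:background}\\
$D$, $N$, $\Lambda$ & depth, total number of heads, Lipschitz bound & Sec.~\ref{sec:background}\\
$h_1$, $h_\infty$ & bigram entropy and entropy rate & Sec.~\ref{sec:background}\\
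$\Loss_n$, $\Loss^*$ & loss at length $n$ and limiting loss & Sec.~\ref{sec:background}\\
$\Gamma$ & amplification of an error in the heads & Lemma~\ref{lem:stable}\\
$\theta$, $\delta_R$ & mixing constants of the source & Sec.~\ref{sec:critical}\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for Section~\ref{sec:limit}}
\label{app:limit}

\paragraph{Structure.}
A count of close pairs gives dilution, and Lemma~\ref{lem:stable} turns dilution into a loss
bound. A first-moment argument gives the rotary construction. The OT proof reuses both steps.
The constant $C$ may change from line to line.

\paragraph{Elementary facts.}
\begin{itemize}
  \item[(P)] By comparing volumes, an $\eps$-separated subset of a ball of radius $a$ in
  $\R^d$ has at most $(1+2a/\eps)^d$ points. A maximal $\eps$-separated subset of a set is an
  $\eps$-net of it. In particular the unit ball splits into $T\le(5B)^d$ \emph{parts} of
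  diameter at most $1/B$. The scores of two keys in one part differ by at most $1$, for every
  query.
  \item[(R)] Given a source and $\eps>0$, choose $\nu$ with $h_\nu<h_\infty+\eps/4$. Mix the
  law of $X_1$ given the last $\nu$ tokens with a little of the uniform law, keeping its loss
  below $h_\infty+\eps/4$. Choose a bounded Lipschitz map from $\nu$ vectors to logits that
  produces this law on one-hot inputs. Apply it to the outputs of $\nu$ heads whose values are
  the one-hot tokens. By continuity there is an $\eps'>0$ with the following property. If
  head $r$ always puts mass at least $1-\eps'$ on key $t-r$, for each $0\le r<\nu$, then the
  expected loss at $t$ is at most $h_\infty+\eps/2$. At every other position the loss is
  bounded by a constant.
\end{itemize}

\subsection{Dilution and the loss bound}

\dilution*
\begin{proof}
We may assume $Z_n\ge2R$, since otherwise the right side exceeds one. Fix $0\le r<R$ and put
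$w_r(s)=w(s+r)$. Then $\sum_{s<n}w_r(s)\ge Z_n-r\ge Z_n/2$.

\emph{Close pairs.} Let $A\subset\{1,\dots,n\}$ and $1\le a\le n$. Cut $\{1,\dots,n\}$ into
at most $2n/a$ intervals of length at most $a$. By Cauchy--Schwarz, at least $a|A|^2/(4n)$
pairs $i\le j$ of $A$ share an interval, and these have $j-i<a$. Since $w_r$ is
nonincreasing, on $0\le s<n$ it equals $\sum_{a=1}^nc_a\mathbf 1_{s<a}$ with $c_a\ge0$ and
$\sum_aac_a=\sum_{s<n}w_r(s)$. Hence
\begin{equation}
  \sum_{i,j\in A,\ i\le j}w_r(j-i)\ge\frac{|A|^2Z_n}{8n}.
  \label{eq:pairs}
\end{equation}

\emph{Keys with few competitors.} Let $Y_j$ be the sum of $w_r(j-i)$ over the $i\le j$ whose
key lies in the same part as $k_j$. By (P), $P_{j+r,j}\le e/Y_j$. Fix $s\in(0,1]$ and one
part. Let $A$ be the set of $j\le n-r$ with $k_j$ in that part and $P_{j+r,j}\ge s$. The left
side of~\eqref{eq:pairs} is at most $\sum_{j\in A}Y_j\le e|A|/s$, so $|A|\le22n/(sZ_n)$.
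Summing over the parts and integrating over $s$,
\[
  \frac1n\sum_{j\le n-r}P_{j+r,j}\le\frac1{Z_n}+\int_{1/Z_n}^1\frac{22T}{sZ_n}\,ds
  \le22T\,\frac{\log(eZ_n)}{Z_n}.
\]
It remains to sum over $r<R$.
\end{proof}

\collapse*
\begin{proof}
Fix $t>R$. Let $a_t$ be the true attention mass on the keys $t-R<j\le t$, summed over all
heads. Recompute the states at position $t$ alone, restricting every head to the keys
$j\le t-R$. These keys and their values are functions of $X_1,\dots,X_{t-R}$. The new
prediction is therefore a function of those tokens and $X_t$. By stationarity its expected
loss is at least $H(X_1\mid X_0,X_{\le-R})$.

At the true query, the restriction moves the output of a head by at most $2a_t$. By
Lemma~\ref{lem:stable}(i), an error $\delta$ in the query adds at most $9B\delta$.
Lemma~\ref{lem:stable}(ii) shows that the two losses at $t$ differ by at most $2\Gamma a_t$.
Now average over $t$ and apply Lemma~\ref{lem:dilution}, which holds for every input. The
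positions $t\le R$ have nonnegative loss, so they lower the bound by at most
$R\log|\Sigma|/n\le R\log|\Sigma|/Z_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

\dichotomy*
\begin{proof}
(i) Let $f=d/2>2a$. We build the heads required by (R). Before rotation, head $r$ has the
constant key $f^{-1/2}(1,0)$ in each plane. Its constant query is this key turned by
$-\omega_ir$ in plane $i$. Its gain is $\tau\beta_t$, with $\tau\ge1$ to be chosen. The score
at distance $s$ is then
\[
  \tau\beta_t\bigl(1-\phi(s-r)\bigr),\qquad
  \phi(u)=\frac1f\sum_{i=1}^f(1-\cos\omega_iu).
\]
For $s<t$ we have $\beta_t\ge\beta_{s+1}$. So for every $t>r$ the mass off the key $t-r$ is
at most $E_r(\tau)/w(r)$, where
\[
  E_r(\tau)=\sum_{s\ge0,\ s\ne r}w(s)\,e^{-\tau\beta_{s+1}\phi(s-r)} .
\]
Draw $\omega$ uniformly. For $s\ne r$ the angles $\omega_i(s-r)$ are independent and uniform
modulo $2\pi$. Since $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$,
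\[
  \E\,E_r(1)\le C\sum_sw(s)\beta_{s+1}^{-f/2}\le C\sum_sw(s)Z_{s+1}^{-f/(2a)}
  \le C\Bigl(1+\int_1^\infty x^{-f/(2a)}dx\Bigr)<\infty .
\]
The third inequality uses $w(s)=Z_{s+1}-Z_s$. Thus, for almost every $\omega$, all $E_r(1)$
are finite and $\phi(u)>0$ for all integers $u\ne0$. Dominated convergence gives
$E_r(\tau)\to0$ as $\tau\to\infty$. For large $\tau$, (R) applies at every $t\ge\nu$. Hence
$\Loss^*\le h_\infty+\eps$ for every $\eps>0$.

(ii) Take any fixed model. By assumption $Z_n/\beta_n^{2(d+D)}\to\infty$ along a subsequence.
Along it, the error in Theorem~\ref{thm:collapse} with $B=\Lambda\beta_n$ tends to zero for
each $R$. Therefore
\[
  \limsup_n\Loss_n\ge H(X_0,X_1\mid X_{\le-R})-H(X_0\mid X_{\le-R})\qquad\text{for all }R.
\]
By reverse martingale convergence and triviality of the tail, the right side tends to
$H(X_0,X_1)-H(X_0)=h_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ot}}

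We use the row equation of \citet[Sec.~3.1]{lian}. Given masses $C_j\ge0$, it reads
\begin{equation}
  x_j(C_j+x_j)^\gamma=\lambda K_{tj},\qquad\sum_jx_j=1 .
  \label{eq:row}
\end{equation}
For given $\lambda$, the first equation has a unique positive root. The root increases from
$0$ to $\infty$ with $\lambda$, decreases with $C_j$, and satisfies
$x_j\le(\lambda K_{tj})^{1-\rho}$, with equality if $C_j=0$. So~\eqref{eq:row} has a unique
solution. Row $t$ of~\eqref{eq:ot} is the case $C_j=M_{t-1,j}$, with $C_t=0$.

Suppose the scores move by at most $\delta$. Then $\log\lambda$ moves by at most $\delta$,
since otherwise all entries would move in one direction. Also
$d\log x_j/d\log(\lambda K_{tj})\in(0,1]$. Hence each $\log x_j$ moves by at most $2\delta$,
and the row moves by at most $4\delta$ in $\ell_1$.

\otcollapse*
\begin{proof}
For $t>R$, recompute position $t$ with each head solving~\eqref{eq:row} over $j\le t-R$, with
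$C_j=M_{t-R,j}$. The new prediction depends only on $X_t$ and $X_1,\dots,X_{t-R}$. For one
head, let $x$ be this row at the true query, extended by zeros, and put
$e_t=\|x-P_{t\cdot}\|_1$. By the stability just shown, the proof of
Theorem~\ref{thm:collapse} applies once we have
\begin{equation}
  \frac1n\sum_{t=R+1}^ne_t\le C\,R\,B^{d+1}n^{-\sigma}.
  \label{eq:ot-goal}
\end{equation}

\emph{Keeping the normalizer.} For $j\le t-R$, let $y_j$ solve
$y_j(M_{t-R,j}+y_j)^\gamma=\lambda_tK_{tj}$, so that $y_j\ge P_{tj}$. Put $y_j=0$ for
$j>t-R$. In passing from $y$ to $x$ all entries move in one direction. Hence
$\|x-y\|_1=|1-\sum_jy_j|\le\|y-P_{t\cdot}\|_1$, and $e_t\le2\|y-P_{t\cdot}\|_1$.

\emph{Active pairs.} Fix $\eps\in(0,1]$. For $j\le t$, call $(t,j)$ \emph{active} if $j>t-R$
or $M_{tj}>(1+\eps)M_{t-R,j}$. An inactive pair has $y_j\le(1+\eps)^\gamma P_{tj}$. For any
pair, both $y_j$ and $P_{tj}$ lie in $[0,(\lambda_tK_{tj})^{1-\rho}]$. Since also $e_t\le2$,
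\begin{equation}
  e_t\le C\eps+2\sum_{j:\ (t,j)\text{ active}}\min\bigl(1,(\lambda_tK_{tj})^{1-\rho}\bigr).
  \label{eq:active}
\end{equation}
We have $M_{nj}\le n$ and
$M_{jj}=(\lambda_jK_{jj})^{1-\rho}\ge e^{-2B}\max_iP_{ji}\ge e^{-2B}/n$. Telescoping gives
$\sum_{t=j+R}^n\log(M_{tj}/M_{t-R,j})\le2R(B+\log n)$. So each key belongs to at most
$5R(B+\log n)/\eps$ active pairs.

\emph{Crowded keys.} Let $a=n^{1/(2+\gamma)}$. Call key $i$ \emph{light} if $M_{ni}\le a$.
Since $\sum_iM_{ni}=n$, at most $n/a$ keys are not light. Call key $j$ \emph{crowded} if its
part in (P) contains at least $a^{1+\gamma}$ light keys $i\le j$. At most
$n/a+Ta^{1+\gamma}\le2Tn/a$ keys are not crowded. For a crowded $j$ and $j\le t\le n$, summing
$P_{ti}$ over those light keys gives
\[
  1\ge a^{1+\gamma}\cdot e^{-1}\lambda_tK_{tj}\,a^{-\gamma},\qquad\text{so}\qquad
  \lambda_tK_{tj}\le e/a .
\]
The average of~\eqref{eq:active} is therefore at most
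$C\eps+CRT(B+\log n)\,\eps^{-1}a^{-(1-\rho)}$. Taking $\eps=a^{-(1-\rho)/2}$
proves~\eqref{eq:ot-goal} with $\sigma=(1-\rho)/(5+2\gamma)$.

Part (ii) of Theorem~\ref{thm:dichotomy} follows as before. For part (i), use the same heads.
Since $M_{t,t-r}\le r+1$, we have $\lambda_tK_{t,t-r}\le(r+1)^\gamma$, and so
$P_{tj}\le(r+1)^\rho(K_{tj}/K_{t,t-r})^{1-\rho}$. The mass off the key $t-r$ is at most
$(r+1)^\rho E_r((1-\rho)\tau)$, which tends to zero as $\tau\to\infty$.
\end{proof}

\section{Proofs for Section~\ref{sec:critical}}
\label{app:critical}

\paragraph{Structure.}
The two lemmas are independent. The first uses the chain rule, data processing and convexity
of relative entropy. The second is geometric and holds for every stream.
Theorem~\ref{thm:budget} combines them.

\subsection{The entropy of a reversible predictor}

\reversible*
\begin{proof}
\emph{The constants.} For words $u,v$ of lengths $i,j$, put
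\[
  Q(u,v)=\frac{\mu(uv)-\theta\mu(u)\mu(v)}{1-\theta}.
\]
This is a probability law with marginals $\mu(u)$ and $\mu(v)$. Summing over the first letter
of $u$, or the last letter of $v$, gives the same formula for shorter words. Let $J(i,j)$ be
the mutual information of $u$ and $v$ under $Q$. It is nondecreasing in both arguments and at
most $\log\frac1{\theta(1-\theta)}$. Hence $\delta_R=\sup_{i,j}J(i,j)-J(R,R)$ tends to zero.
Now let the source be Markov of order $\nu$, and let $i,j\ge\nu$. The ratio
$Q(u,v)/(\mu(u)\mu(v))$ depends only on the last $\nu$ letters of $u$ and the first $\nu$
letters of $v$. So $J(i,j)=J(\nu,\nu)$, and $\delta_R=0$ for $R\ge\nu$.

\emph{The saving.} Put $f_t=I(S_t;X_{t+1},\dots,X_{t+R})$ and $F=\sum_{t=0}^{n-1}f_t$. The
expected loss at position $t$ is at least
\[
  H(X_{t+1}\mid X_t,S_{t-1})=h_1-I(S_{t-1};X_{t+1}\mid X_t)\ge h_1-f_{t-1},
\]
because $R\ge2$. Thus $n(h_1-\Loss_n)\le F$.

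\emph{Past and future.} Let $R\le t<n$, and write $U=(X_{t-R+1},\dots,X_t)$ and
$V=(X_{t+1},\dots,X_{t+R})$. The joint law of $(X_1,\dots,X_t)$ and $V$ is $\theta$ times the
product of its marginals plus $(1-\theta)Q$. The state $S_t$ is a function of the first
block. Convexity of relative entropy gives $f_t\le(1-\theta)I_Q(S_t;V)$. Moreover
\[
  I_Q(S_t;V)\le I_Q(S_t;U)+I_Q(X_1,\dots,X_t;V\mid U)=I(S_t;U)+J(t,R)-J(R,R).
\]

\emph{Reversibility.} Given $U$, the states $S_t$ and $S_{t-R}$ determine each other. So
$H(S_t\mid U)=H(S_{t-R}\mid U)$, which says that $I(S_t;U)=f_{t-R}+H(S_t)-H(S_{t-R})$.
Combining these relations,
\[
  f_t\le(1-\theta)\bigl(f_{t-R}+H(S_t)-H(S_{t-R})+\delta_R\bigr).
\]
For $t<R$ we use $f_t\le H(S_t)\le G$. On summing over $t$, the entropy differences telescope
to at most $RG$. Hence $F\le RG+(1-\theta)(F+RG+n\delta_R)$, and $\theta F\le2RG+n\delta_R$.
\end{proof}

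\subsection{The summary}

\summarylemma*
\begin{proof}
All constants in this proof are absolute. Note that $\ell\ge\max(2,d,\log B)$.

\emph{Cells.} A \emph{scale} is a number $b\in\{1,2,4,\dots\}$ with $b<2B$. For each scale fix
a maximal $b^{-1/2}$-separated subset $U_b$ of the unit sphere, and a partition of $\R^d$ into
a grid of cubes of diameter $b^{-1/2}$. A \emph{label} is a pair $(b,u_0)$ with $u_0\in U_b$.
A \emph{cell} consists of a label and the intersection of one of these cubes with a slab
$\{k:i\le b\ip{u_0}k<i+1\}$, $i\in\mathbb Z$. The cells with a given label partition $\R^d$.

Choose $p\le C\ell$ so that the Taylor polynomial of $e^x$ of degree $p$ has relative error at
most $\eta$ on $[-2,2]$. The summary is a set of \emph{open} cells, initially empty. For each
of them it stores the time of opening, the key that opened it, and the moments
$\sum_jk_j^\alpha\,(1,v_j)$ for all multi-indices $|\alpha|\le p$. The sums run over the
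pairs inserted in that cell.

\emph{Update.} At time $t$, test each label $(b,u_0)$. The test succeeds if some unit vector
$u$ with $|u-u_0|\le b^{-1/2}$ satisfies
\begin{equation}
  \ip u{k-k_t}\le\frac{2\ell}b\qquad\text{for every key $k$ that opened a cell before time }t.
  \label{eq:test}
\end{equation}
We call such a $u$ a \emph{witness}. On success, insert $(k_t,v_t)$ in the cell with this
label that contains $k_t$, opening the cell if necessary.

\emph{Proof of (ii).} The stored times identify the cells opened before $t$. We can therefore
repeat every test, subtract the moments that were added, and delete the cells opened at $t$.

\emph{Proof of (i).} Write $q=|q|u$ with $|u|=1$. Let $b$ be the smallest scale with
$b\ge|q|$, and choose $u_0\in U_b$ within $b^{-1/2}$ of $u$. We read only the open cells with
label $(b,u_0)$. If $b=1$, then~\eqref{eq:test} always holds and every pair was inserted.
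Otherwise $|q|>b/2$. If pair $j$ was not inserted, then $u$ was not a witness, so an earlier
key $k$ has $\ip q{k-k_j}>\ell$. The omitted pairs thus have total softmax weight at most
$ne^{-\ell}\le\eta$. Dropping them moves the output by at most $2\eta$.

Let $k_j$ lie in a cell with this label that was opened by $k_*$. Then
\[
  |\ip q{k_j-k_*}|\le b\bigl(|\ip{u_0}{k_j-k_*}|+|u-u_0|\,|k_j-k_*|\bigr)\le2 .
\]
On this cell, $e^{\ip q{k_j}}=e^{\ip q{k_*}}e^{\ip q{k_j-k_*}}$ agrees up to a factor
$1\pm\eta$ with a polynomial in $k_j$ of degree $p$. With these polynomials as weights, the
numerator and the denominator are linear combinations of stored moments. The change of
weights moves the output by at most $2\eta/(1-\eta)\le4\eta$.

\emph{Proof of (iii).} Fix a scale $b$. To each open cell of this scale attach its opening key
$k$ and a witness $u$ from its opening. The ray from $k$ in direction $u$ meets the sphere of
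radius $2$ at a point $y=k+su$, where $1\le s\le3$. Fix a maximal $b^{-1/2}$-separated subset
of that sphere. Comparing volumes in a shell of thickness $b^{-1/2}$ shows that it has at most
$C^db^{(d-1)/2}$ points. Let $y_0$ be one of these points within $b^{-1/2}$ of $y$. Define the
\emph{class} of the cell to be
\[
  \bigl(y_0,\ \lfloor b\,|y_0-k|^2\rfloor\bigr).
\]
Since $|y_0-k|\le3$, there are at most $C^db^{(d+1)/2}$ classes. We show that each class
contains at most $\ell^{Cd}$ cells.

Fix a class. Let $k',u',s',y'$ belong to a cell of the class with the latest opening time,
and let $k,u,s,y$ belong to any cell of the class. Put $\Delta=k-k'$. If the two cells opened
at the same time, then $\Delta=0$. Otherwise~\eqref{eq:test} applies. In both cases
$\ip{u'}\Delta\le2\ell/b$. Expanding the square,
\[
  |y_0-k|^2-|y_0-k'|^2=|\Delta|^2-2s'\ip{u'}\Delta-2\ip{y_0-y'}\Delta .
\]
The left side is at most $1/b$ in absolute value, so
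\begin{equation}
  \bigl|\,|\Delta|^2-2s'\ip{u'}\Delta\bigr|\le\frac1b+\frac{2|\Delta|}{\sqrt b}.
  \label{eq:class}
\end{equation}
One side of~\eqref{eq:class} gives $|\Delta|^2\le13\ell/b+2|\Delta|/\sqrt b$. The other gives
$2s'\ip{u'}\Delta\ge(|\Delta|-b^{-1/2})^2-2/b\ge-2/b$. Therefore
\[
  |\Delta|\le5\sqrt{\ell/b},\qquad|\ip{u'}\Delta|\le2\ell/b .
\]
The vectors $u$ and $u'$ are the projections of $y-k$ and $y'-k'$ onto the unit ball, and
projection is $1$-Lipschitz. Hence $|u-u'|\le|y-y'|+|\Delta|\le7\sqrt{\ell/b}$. If $(b,u_0)$
is the label of the unprimed cell, it follows that
\[
  |u_0-u'|\le8\sqrt{\ell/b},\qquad
  |\ip{u_0}\Delta|\le|\ip{u'}\Delta|+|u_0-u'|\,|\Delta|\le42\,\ell/b .
\]
The primed data are fixed. By (P) there are at most $(C\sqrt\ell)^d$ choices of $u_0$. The
cubes have side $(bd)^{-1/2}$, so the bound on $|\Delta|$ leaves at most $(C\sqrt{\ell d})^d$
choices of cube. Given $u_0$, the bound on $|\ip{u_0}\Delta|$ leaves at most $C\ell$ choices
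of slab. The product is at most $\ell^{Cd}$.

Summing over the scales, at most $B^{(d+1)/2}\ell^{Cd}$ cells are ever open. The label,
opening time and opening key of a cell determine the cell, and they take at most $e^{Cd\ell}$
values. The cell has at most $(m+1)(p+1)^d$ scalar moments. Each is a multiple of
$\eta^{p+1}$ in $[-n,n]$, and so takes at most $e^{C\ell^2}$ values. This proves (iii).
\end{proof}

\subsection{The threshold}

\budget*
\begin{proof}
Put $1/\eta=\lceil15\Gamma B(d+m)n\rceil$, and give each head its own summary from
Lemma~\ref{lem:summary}. At position $t$, process the layers in order. Each head computes
$q_t,k_t,v_t$ from the simulated state of the layer below. It rounds the coordinates of $k_t$
and $v_t$ toward zero to multiples of $\eta$, which keeps them in the unit balls. It then
updates its summary and reads its output from the updated summary at the query $g_tq_t$.

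\emph{Accuracy.} Rounding moves a key or value by at most $(d+m)\eta$. By
Lemmas~\ref{lem:stable}(i) and~\ref{lem:summary}(i), a head with input error $\delta$ has
output error at most $9B\delta+15B(d+m)\eta$. By Lemma~\ref{lem:stable}(ii), every
log-probability changes by at most $1/n$. The total loss changes by at most $1$.

\emph{Reversibility.} Let $S_t$ be the tuple of all summaries after position $t$. Suppose that
$t$, $x_t$ and $S_t$ are known. Then $z_t^0$ is known, and so are the queries, keys and values
of the first layer at $t$. The outputs of that layer are read from $S_t$, which gives the
simulated $z_t^1$. Continuing upward, we recover the rounded pair $(k_t,v_t)$ of every head.
Lemma~\ref{lem:summary}(ii) then recovers $S_{t-1}$.

The simulation is thus a reversible predictor of size $NmB^{(d+1)/2}\ell^{Cd}$, where
$\ell=d+\log(n/\eta)\le C(d+D\log(\Lambda NmBn))$. Apply Lemma~\ref{lem:reversible}. Since
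$d+D\log(\Lambda NmBn)\ge2$, enlarging $C$ absorbs the constant factors and the added $1$.
\end{proof}

\attain*
\begin{proof}
Take $\nu$, $\eps'$ and the readout from (R). Constants may depend on these and on $d$.

\emph{The keys.} For each integer $s\ge3$, take a maximal $s^{-1/2}$-separated subset of the
unit sphere and scale it to the radius $\varrho_s=1-1/(2\log s)\ge\frac12$. Call this set
\emph{shell} $s$. It has at least $cs^{(d-1)/2}$ points, for some $c>0$. List the shells in
increasing order to obtain the keys $k_1,k_2,\dots$. Then $k_t$ lies in a shell
$s\le Ct^{2/(d+1)}$. Call $t\ge\nu$ \emph{regular} if $k_{t-\nu+1},\dots,k_t$ lie in one
shell. Each shell has at most $\nu$ positions that are not regular. Since $d\ge2$, there are
at most $Cn^{2/3}$ such positions up to $n$.

Let $t$ be regular and in shell $s$. Head $r$ uses the query $u=k_{t-r}/\varrho_s$. If $k_j$
is another key of shell $s$, then $\ip u{k_{t-r}-k_j}\ge\varrho_s/(2s)$. If $k_j$ lies in an
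earlier shell, this difference is at least $\varrho_s-\varrho_{s-1}\ge1/(2s\log^2s)$. Hence
\begin{equation}
  \ip u{k_{t-r}-k_j}\ge\frac1{4s\log^2s}\ge\frac{c\,t^{-2/(d+1)}}{\log^2(t+1)}
  \qquad(j\le t,\ j\ne t-r).
  \label{eq:margin}
\end{equation}
At the other positions the query is zero.

(i) For large $C$, the gain times the margin~\eqref{eq:margin} is at least $2\log(t+1)$. So
at a regular $t$ the mass off the key $t-r$ is at most $1/t$. Now apply (R).

(ii) Cut the context into $\lfloor N/\nu\rfloor$ segments of length at most $3\nu n/N$, and
give each segment its own $\nu$ heads. These heads restart the construction at the beginning
of their segment and have zero keys outside it. The readout at position $t$ uses the heads of
the segment containing $t$. The margin against a zero key is at least $\frac12$. For large
$C$, the gain times every margin is at least $2\log n$, so the mass off the target is at most
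$1/n$ at regular positions. The other positions form a fraction $O((N/n)^{1/3})$ of the
context. When $n/N$ is large enough, (R) gives $\Loss_n\le h_\infty+\eps$.
\end{proof}

\critical*
\begin{proof}
For $\alpha<2/(d+1)$, apply Theorem~\ref{thm:budget} with $B=2\Lambda n^\alpha$ and divide by
$n$. Letting $n\to\infty$ and then $R\to\infty$ gives $\liminf_n\Loss_n\ge h_1$ for every
fixed model. For $\alpha>2/(d+1)$, the gain in Theorem~\ref{thm:attain}(i) is $O(t^\alpha)$,
so that model is a fixed model for the schedule $\beta$.
\end{proof}

\end{document}
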